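# A sharp speed threshold for component-wise asynchronous full-matrix AdaGrad

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous adaptive methods of Gratton and Toint write each block of variables atomically. We determine how far this can be relaxed for full-matrix AdaGrad and one-sided Shampoo. The $d\times d$ preconditioner remains atomic, but the $d$ rows of the block are written at speeds differing by a factor $\rho$. We consider smooth nonconvex functions that are bounded below, with exact gradients, bounded delays and fixed algorithmic parameters. Without momentum, the $\mathcal O(1/\sqrt t)$ rate is retained if $\rho<(\sqrt d+1)/(\sqrt d-1)$. For steady speeds above this threshold, the objective can tend to $+\infty$, with or without momentum. For steady unequal speeds below it, the worst-case complexity of the momentum-less method is $\Delta^{2/(1-\chi)+o(1)}\epsilon^{-2}$ for large initial gap $\Delta$ and small tolerance $\epsilon$, where $\chi=(d-1)(\rho-1)^2/(4\rho)$.

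## 1 Introduction

We study the search for approximate first-order critical points of
$$
\min_{X\in\mathbb R^{d\times m}} f(X),\qquad d\ge2, \tag{1.1}
$$
where $f$ is smooth and possibly nonconvex, by processors that share $X$ and do not wait for each other. Building on their synchronous theory [9], Gratton and Toint [10] proposed asynchronous versions of several adaptively preconditioned methods. They obtain an $\mathcal O(1/\sqrt t)$ rate when the cumulative variance of the gradient oracle is bounded. Their processors may have very different speeds, but variables that share a preconditioner form a block and are always written together.

They note [10, Section 2, comment 2] that asynchrony within a block is difficult for non-diagonal preconditioners, since an inconsistent read may destroy positive definiteness. Asynchrony within a block in fact raises three separate issues.

- **Reading the preconditioner.** This is the difficulty just mentioned. We remove it by keeping the preconditioner atomic.
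- **Reading the variables.** The gradient may be evaluated at a point whose components have different ages.
- **Writing the variables.** Some components may be written more often than others. We call the ratio $\rho$ between the largest and smallest writing speeds the *imbalance*.

We show that the third issue alone imposes a precise limit.

Earlier work gives no indication of where this limit lies. Chazan and Miranker [5] found a sharp convergence condition for asynchronous linear iterations. Asynchronous gradient and coordinate methods converge under bounded delays for suitable stepsizes [1, 13, 16], and the lower bound of [6] concerns the amount of parallelism they can use. Borkar [2] showed that unequal speeds multiply the limiting differential equation by a diagonal matrix. This viewpoint underlies our examples; see also [12] for the bias caused by unequal speeds with heterogeneous data.

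A positive diagonal factor preserves descent for a gradient step. For a preconditioned step, the classical conditions [15] restrict the condition number of the preconditioner, which is not controlled in AdaGrad. More recently, the conflict between sharding and matrix preconditioning has been treated as a systems problem [18], and Smirnova and Kravatskiy [14] have shown that sign compression can make Muon ascend on a linear function. No linear example exists for full-matrix AdaGrad, whose direction is parallel to the gradient when the gradient is constant.

Our contribution is to show that the outcome is governed by
$$
\chi=\frac{(d-1)(\rho-1)^2}{4\rho},\qquad\text{for which}\qquad \chi<1\iff\rho<\rho_d:=\frac{\sqrt d+1}{\sqrt d-1}. \tag{1.2}
$$
Table 1 summarizes the results. To our knowledge, the threshold $\rho_d$ and the exponent $2/(1-\chi)$ are both new.

| Writes | Iterations to reach gradient norm $\epsilon$ | Source |
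|---|---|---|
| block-atomic | $\mathcal O(\Delta^2\epsilon^{-2})$ | [9, 10] |
| $\rho=1$ | at most $\Delta^{2+o(1)}\epsilon^{-2}$ | Theorem 3.1 |
| $1<\rho<\rho_d$ | $\Delta^{2/(1-\chi)+o(1)}\epsilon^{-2}$, sharp | Corollary 4.4 |
| $\rho=\rho_d$ | no bound of the form $\mathrm{poly}(\Delta)\,\epsilon^{-2}$ | Theorem 4.3 |
| $\rho>\rho_d$ | infinite on some functions | Theorem 4.1 |

*Table 1: Worst-case behaviour with exact gradients and fixed algorithmic parameters, for a large initial gap $\Delta$. Lower bounds assume steady speeds and small $\epsilon$, and the last line assumes consistent reads.*

The paper is organized as follows. Section 2 describes the algorithm, Section 3 its convergence below the threshold, and Section 4 the lower bounds. Section 5 concludes. Appendices 1 and 2 contain the proofs, which do not rely on the results of [9, 10].

**Notations.** The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean or Frobenius inner product and norm, and $\|\cdot\|_2$ is the spectral norm. The vector of ones is $\mathbf 1$ and the first coordinate vector is $e_1$. We write $G(X)=\nabla f(X)$ and $G_t=G(X_t)$.

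## 2 CADPREC: adaptive preconditioning with component-wise writes

We consider a single block and, as in [10], number the iterations by the writes to shared memory.

> **Algorithm 2.1: CADPREC**
>
> Given $X_0$ and $\eta,\varsigma>0$, set $\Pi_{-1}=\varsigma I_d$. For $t=0,1,\ldots$
>
> 1. Read a possibly outdated point $\widehat X_t$ and set $\widetilde G_t=G(\widehat X_t)$.
> 2. Set $\Pi_t=\Pi_{t-1}+\widetilde G_t\widetilde G_t^T$ and $Z_t=\Pi_t^{-1/2}\widetilde G_t$.
> 3. Set $X_{t+1}=X_t-\eta E_tZ_t$.

Here $E_t$ is a $d\times d$ diagonal matrix with entries in $[0,1]$, at least one of which equals one. Three comments are in order.

1. If $E_t=I_d$, the write is block-atomic. We then recover delayed full-matrix AdaGrad [8] for $m=1$, and delayed one-sided Shampoo [19] for general $m$.
2. If each processor owns a set of rows, $E_t$ selects the rows of the processor that finishes at iteration $t$. As in the experiments of [10], each processor evaluates the whole gradient.
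3. The matrix $E_t$ can also describe a write of which some rows are lost, or row-wise learning rates.

The matrices $E_t$ and the ages of the entries of $\widehat X_t$ form the *schedule*, which is fixed in advance.

## 3 Convergence below the threshold

Our conditions on the function are standard.

**Assumption 1 (Boundedness).** $f(X_0)-\inf f\le\Delta<\infty$.

**Assumption 2 (Smoothness).** The function $f$ is differentiable and $\|G(X)-G(Y)\|\le L_G\|X-Y\|$ for all $X,Y$.

The conditions on the schedule involve an integer $\tau\ge1$ and the *windows* $W_k=\{k\tau,\ldots,k\tau+\tau-1\}$.

**Assumption 3 (Bounded delays).** Each entry of $\widehat X_t$ equals the corresponding entry of $X_j$ for some $j$ with $\max[0,t-\tau]\le j\le t$.

The index $j$ may depend on the entry. If it does not, we call the reads *consistent*.

**Assumption 4 (Bounded imbalance).** There exist $v>0$ and $\rho\ge1$ such that, for all $k$,
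$$
vI_d\preceq D_k:=\sum_{t\in W_k}E_t\preceq\rho vI_d .
$$

**Theorem 3.1.** *Suppose that Assumptions 1 to 4 hold and that $\rho<\rho_d$. For every $\theta>0$ there exists $\kappa$, depending only on $\theta,d,\rho,v,\tau,\eta,\varsigma$ and $L_G$, such that*
$$
\sum_{t=0}^\infty\|G_t\|^2\le\kappa\,(1+\Delta)^{\frac{2}{1-\chi}+\theta}. \tag{3.1}
$$
*In particular, $\frac1{t+1}\sum_{j=0}^t\|G_j\|=\mathcal O(1/\sqrt{t+1})$.*

**Proof.** See Appendix 1. □

No restriction is placed on $\eta$, on the size of the gradients or on the conditioning of $\Pi_t$. The theorem does not follow from a descent property: for any $\rho>1$, the examples of Theorem 4.3 ascend over long stretches.

The threshold can be understood informally as follows. While $\sqrt{\operatorname{tr}\Pi_t}$ grows from its initial value by a factor $e^\lambda$, the sum of the $\|Z_t\|^2$ is at most $2d\lambda$. The components of the $Z_t$ along the gradients account for roughly $2\lambda$ or more. The cosine between $Z_t$ and the gradient is therefore at least $1/\sqrt d$ in an averaged sense. The matrix $D_k$ turns a vector through an angle whose sine is at most $(\rho-1)/(\rho+1)$. These two quantities are equal when $\rho=\rho_d$.

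## 4 Lower bounds

We call a schedule *steady with imbalance $\rho$* if it satisfies Assumption 3 and $D_k=D$ for all $k$, where the smallest and largest diagonal entries of $D$ are $v>0$ and $\rho v$. The other entries of $D$ and the order of the writes within each window are arbitrary. Two processors, or a single slow row, are thus enough.

**Theorem 4.1.** *Consider any $X_0$, any $\eta,\varsigma>0$ and any steady schedule with consistent reads and imbalance $\rho>\rho_d$. There exists a function $f$, bounded below and with Lipschitz continuous gradient, on which CADPREC satisfies*
$$
\|G_t\|\ge\tfrac12\ \text{ for all }t\qquad\text{and}\qquad\lim_{t\to\infty}\frac{f(X_t)}{\sqrt t}>0 .
$$

**Proof.** See Appendix 2. □

The theorem covers schedules without any delay. The gradients of the example converge to a fixed vector, but their components in a suitable basis decay at slightly different polynomial rates. The preconditioner amplifies each of the $d-1$ vanishing components to nearly the size of the main one. The cosine between $Z_t$ and $G_t$ then stays close to $1/\sqrt d$.

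The two momentum variants of [10] do not remove the failure. They use $M_0=\widetilde G_0$ and
$$
M_t=\mu_tM_{t-1}+(1-\mu_t)\widetilde G_t,\qquad Z_t=\Pi_t^{-1/2}M_t,\qquad 0\le\mu_t\le\mu_{\max}<1,
$$
and accumulate either $M_tM_t^T$ (variant MM) or $\widetilde G_t\widetilde G_t^T$ (variant MG) in $\Pi_t$. Storing the preconditioners locally does not remove it either.

**Corollary 4.2.** *(i) Theorem 4.1 also holds for the MM and MG variants.*

*(ii) Suppose that the processors own disjoint sets of rows, and that each uses a private preconditioner, updated only at its own iterations. Then Theorem 4.1 holds with the condition $\rho>\rho_d$ replaced by $\rho>\rho_d^2$.*

**Proof.** See Appendix 2. □

We next show that imbalance has a cost before the threshold is reached.

**Theorem 4.3.** *Consider a steady schedule with imbalance $\rho>1$, and let $0<\chi'<\min[\chi,1]$. There exist $c,\kappa_0>0$, depending only on $\chi',D,\tau,\eta$ and $\varsigma$, such that the following holds for every $L_G>0$.*

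*(i) For all $\Delta\ge\kappa_0$ and all sufficiently small $\epsilon$, some $f$ satisfying Assumptions 1 and 2 gives*
$$
\|G_t\|\ge\epsilon\quad\text{for all }t\le c\,\Delta^{2/(1-\chi')}\epsilon^{-2}.
$$

*(ii) Let $\Delta>0$ and $\nu\ge\kappa_0$. For all sufficiently small $\epsilon$, there exist an $f$ satisfying Assumptions 1 and 2 and independent zero-mean errors of total variance at most $\nu^2$, added to $\widetilde G_0,\ldots,\widetilde G_{d-1}$, such that every realization satisfies*
$$
\|G_t\|\ge\epsilon\quad\text{for all }t\le c\,\nu^{2/(1-\chi')}\epsilon^{-2}.
$$

**Proof.** See Appendix 2. □

The bound of [10, Theorem 3.1] corresponds to a complexity of order $\nu^2\log(\nu)\,\epsilon^{-2}$ in the cumulative variance $\nu^2$. Part (ii) shows that this dependence cannot be extended to any imbalance $\rho>1$. Part (i) identifies the exact exponent of $\Delta$.

**Corollary 4.4.** *Fix $\eta,\varsigma,L_G>0$ and a steady schedule with $1<\rho<\rho_d$. Let $T(f,\epsilon)$ be the first $t$ with $\|G_t\|<\epsilon$. Let $\mathcal K(\Delta)$ be the supremum of $\epsilon^2T(f,\epsilon)$ over all $\epsilon>0$ and all $f$ satisfying Assumptions 1 and 2. Then*
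$$
\lim_{\Delta\to\infty}\frac{\log\mathcal K(\Delta)}{\log\Delta}=\frac2{1-\chi}.
$$

**Proof.** Since $\epsilon^2T(f,\epsilon)\le\sum_t\|G_t\|^2$, it suffices to let $\theta\downarrow0$ in Theorem 3.1 and $\chi'\uparrow\chi$ in Theorem 4.3(i). □

As an illustration, $\rho_2=3+2\sqrt2$, whereas $\rho_{4096}=65/63$. For $d=4096$, a speed difference of 2% raises the exponent of $\Delta$ from $2$ to about $3.3$, and a difference of 3.2% permits divergence.

## 5 Conclusions and perspectives

With exact gradients and an atomic preconditioner, block-atomic access to the variables is not needed for the $\mathcal O(1/\sqrt t)$ rate of full-matrix AdaGrad or one-sided Shampoo. The writing speeds must however agree to within a relative difference of about $2/\sqrt d$. If the rows are written at known steady speeds, scaling each row's step inversely to its speed gives $\rho=1$, and Theorem 3.1 applies.

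Our examples are worst-case constructions, chosen after $\eta$, $\varsigma$ and the schedule. We do not claim that they are convex or typical of training problems. We have not decided whether the method converges at $\rho=\rho_d$. Matching upper bounds with noise, momentum or private preconditioners also remain open.

## Appendix 1: Analysis below the threshold

Assumptions 1 to 4 hold throughout. The symbol $\kappa$ denotes positive constants that depend only on $d,\rho,v,\tau,\eta,\varsigma,L_G$ and may change from line to line. Let $P_k=\Pi_{k\tau-1}$ be the preconditioner before window $k$, and define
$$
b_k=\sqrt{\operatorname{tr}P_k},\qquad \lambda_k=\log\frac{b_k}{b_0},\qquad g_k=\|G_{k\tau}\|,
$$
$$
a_k^2=\sum_{t\in W_k}\|\widetilde G_t\|^2=b_{k+1}^2-b_k^2,\qquad \zeta_k^2=\log\frac{\det P_{k+1}}{\det P_k},\qquad \omega_k=\zeta_{k-1}^2+\zeta_k^2,
$$
with $a_k,\zeta_k\ge0$ and $\zeta_{-1}=0$.

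We use the standard inequality (see [11])
$$
\operatorname{tr}\big(U^T(V+UU^T)^{-1}U\big)\le\min\Big[d,\ \log\frac{\det(V+UU^T)}{\det V}\Big]\qquad(V\succ0). \tag{A.1}
$$
It follows by applying $1-x\le\min[1,-\log x]$ to the eigenvalues of $(V+UU^T)^{-1}V$. We then have
$$
\|Z_t\|^2\le d,\qquad\sum_{t\in W_k}\|Z_t\|^2\le\zeta_k^2,\qquad 2\lambda_n\le\sum_{k<n}\zeta_k^2\le2d\lambda_n . \tag{A.2}
$$
The last two bounds hold because the eigenvalues of $P_n/\varsigma$ are at least one and have mean $e^{2\lambda_n}$.

For $t\in W_k$, both $X_t$ and $\widehat X_t$ lie within $\eta\sum_{j\in W_{k-1}\cup W_k}\|Z_j\|$ of $X_{k\tau}$, where $W_{-1}=\emptyset$. Hence
$$
\|\widetilde G_t-G_{k\tau}\|+\|G_t-G_{k\tau}\|\le\kappa\min[1,\sqrt{\omega_k}]. \tag{A.3}
$$
In particular,
$$
a_k\le\kappa(1+g_k)\qquad\text{and}\qquad g_k\le a_k+\kappa\sqrt{\omega_k}. \tag{A.4}
$$

We first show that the directions used within a window are close to their mean $\bar Z_k=\frac1\tau\sum_{t\in W_k}Z_t$.

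**Lemma A.1.** *Let $\beta_k=\max_{t\in W_k}\|P_{k+1}^{-1/2}(\widetilde G_t-\widetilde G_{k\tau})\|$. Then*
$$
\|Z_t-\bar Z_k\|\le2\zeta_k^2+2\beta_k\quad(t\in W_k)\qquad\text{and}\qquad\sum_{k<n}\beta_k^2\le\kappa\log(2+\lambda_n).
$$

**Proof.** For $t\in W_k$, let $K=P_{k+1}^{-1/2}\Pi_t^{1/2}$, so that $KK^T\preceq I_d$. As a product of two positive definite matrices, $K$ has positive eigenvalues, and thus $\operatorname{tr}K\ge d+\log\det K$. Therefore
$$
\|I_d-K\|^2=d-2\operatorname{tr}K+\operatorname{tr}KK^T\le-2\log\det K\le\zeta_k^2 .
$$
It follows that $\|Z_t-P_{k+1}^{-1/2}\widetilde G_t\|=\|(I_d-K)Z_t\|\le\zeta_k^2$. All $Z_t$ of the window then lie within $\zeta_k^2+\beta_k$ of $P_{k+1}^{-1/2}\widetilde G_{k\tau}$, which proves the first claim.

Let $U_k$ be a difference $\widetilde G_t-\widetilde G_{k\tau}$ attaining the maximum in $\beta_k$. Then $U_kU_k^T\preceq2(P_{k+1}-P_k)$, and so
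$$
V_{k+1}:=\varsigma I_d+\tfrac12\sum_{j\le k}U_jU_j^T\preceq P_{k+1}.
$$
By (A.1) and the arithmetic-geometric mean inequality,
$$
\sum_{k<n}\beta_k^2\le\sum_{k<n}\operatorname{tr}(U_k^TV_{k+1}^{-1}U_k)\le2d\log\Big(1+\frac1{2d\varsigma}\sum_{k<n}\|U_k\|^2\Big).
$$
The last sum is at most $\kappa\lambda_n$ by (A.2) and (A.3). □

Now set
$$
\delta=\frac{\rho-1}{\rho+1},\qquad\bar v=\frac{(1+\rho)v}2,\qquad\Phi_k=\frac{\tau}{\eta\bar v}\big(f(X_{k\tau})-\inf f\big)+2b_k .
$$

**Lemma A.2.** *For all $k\ge0$,*
$$
\Phi_{k+1}-\Phi_k\le\delta a_k\zeta_k+\kappa g_k\beta_k+\kappa(1+g_k)\omega_k .
$$

**Proof.** Smoothness, (A.2) and Lemma A.1 give
$$
f(X_{(k+1)\tau})-f(X_{k\tau})\le-\eta\langle G_{k\tau},D_k\bar Z_k\rangle+\kappa g_k(\zeta_k^2+\beta_k)+\kappa\zeta_k^2 .
$$
Since $\|D_k-\bar vI_d\|_2\le\delta\bar v$, we obtain from (A.3) and the Cauchy–Schwarz inequality that
$$
\begin{aligned}
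\frac\tau{\bar v}\langle G_{k\tau},D_k\bar Z_k\rangle&\ge\sum_{t\in W_k}\big(\langle G_{k\tau},Z_t\rangle-\delta g_k\|Z_t\|\big)\\
&\ge\sum_{t\in W_k}\langle\widetilde G_t,Z_t\rangle-\delta a_k\zeta_k-\kappa\omega_k .
\end{aligned}
$$
Because $\Pi_t\preceq b_{k+1}^2I_d$ for $t\in W_k$, we have $a_k^2/b_{k+1}^2\le\sum_{t\in W_k}\|Z_t\|^2\le\zeta_k^2$ and
$$
\sum_{t\in W_k}\langle\widetilde G_t,Z_t\rangle\ge\frac{a_k^2}{b_{k+1}}=2(b_{k+1}-b_k)-\frac{(b_{k+1}-b_k)^2}{b_{k+1}} .
$$
Finally, $b_{k+1}-b_k\le\min[a_k,a_k^2/b_{k+1}]$, so the last fraction is at most $a_k\zeta_k^2\le\kappa(1+g_k)\omega_k$. Combining the three displays proves the lemma. □

### Proof of Theorem 3.1

We follow the logarithm of $y_k=\Delta+\Phi_k$. Assumption 1 remains true if $\Delta$ is increased, so we may suppose that $\Delta$ exceeds any given constant. In particular, we take $u:=\log\Delta\ge1$.

Smoothness implies $g_k^2\le2L_G(f(X_{k\tau})-\inf f)\le\kappa y_k$. With (A.4) and $y_k\ge\Delta$, this gives
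$$
1+g_k+a_k\le\kappa y_k/\sqrt\Delta . \tag{A.5}
$$
Hence $2b_{k+1}\le2b_k+2a_k\le(1+\kappa/\sqrt\Delta)y_k$. Since $a_k^2/b_{k+1}^2\le2(\lambda_{k+1}-\lambda_k)$, we deduce that
$$
\frac{a_k^2}{y_k^2}\le\frac12\Big(1+\frac\kappa{\sqrt\Delta}\Big)^2(\lambda_{k+1}-\lambda_k). \tag{A.6}
$$

Fix $n$, write $\lambda=\lambda_n$, and suppose that $\lambda>u$. We have $y_n\ge2b_0e^\lambda$ and $y_0\le\kappa\Delta$. Using $\log(y_{k+1}/y_k)\le(\Phi_{k+1}-\Phi_k)/y_k$, Lemma A.2, (A.5) and (A.2), we find
$$
\lambda-u-\kappa\le\log\frac{y_n}{y_0}\le\delta\sum_{k<n}\frac{a_k\zeta_k}{y_k}+\kappa\sum_{k<n}\frac{g_k\beta_k}{y_k}+\frac{\kappa\lambda}{\sqrt\Delta}. \tag{A.7}
$$
By (A.4), (A.6) and (A.2), $\sum_{k<n}g_k^2/y_k^2\le\kappa\lambda$. Lemma A.1 and the Cauchy–Schwarz inequality then bound the second sum in (A.7) by $\kappa\sqrt{\lambda\log(2+\lambda)}$.

To bound the first sum, let $p$ be the first index with $\lambda_p\ge u$, so that $1\le p\le n$. Since $b_{p-1}<b_0\Delta$, (A.5) gives
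$$
\sum_{k<p}\frac{a_k^2}{y_k^2}\le\frac{b_{p-1}^2}{\Delta^2}+\frac{a_{p-1}^2}{y_{p-1}^2}\le\kappa .
$$
The indices $k<p$ therefore contribute at most $\kappa\sqrt\lambda$. For the others, (A.2) yields $\sum_{p\le k<n}\zeta_k^2\le2(d\lambda-u)$, and (A.6) gives
$$
\sum_{p\le k<n}\frac{a_k\zeta_k}{y_k}\le\Big(1+\frac\kappa{\sqrt\Delta}\Big)\sqrt{(\lambda-u)(d\lambda-u)} .
$$
Substituting in (A.7), dividing by $\lambda$ and setting $x=u/\lambda\in(0,1)$, we obtain
$$
\psi(x):=1-x-\delta\sqrt{(1-x)(d-x)}\le\frac\kappa{\sqrt\Delta}+\kappa\sqrt{\frac{\log(2+\lambda)}\lambda}. \tag{A.8}
$$
As $\Delta\to\infty$, the right-hand side tends to zero uniformly in $\lambda>\log\Delta$. On $[0,1)$, the continuous function $\psi$ is positive exactly when
$$
x<\frac{1-d\delta^2}{1-\delta^2}=1-\chi .
$$
Define $x_0\in(0,1-\chi)$ by $2/x_0=2/(1-\chi)+\theta$. Then $\psi$ has a positive minimum on $[0,x_0]$, so (A.8) forces $x>x_0$ once $\Delta$ is large enough.

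Thus $\lambda_n\le u/x_0$, a bound that is trivial when $\lambda_n\le u$. By (A.2) and (A.3),
$$
\sum_{t<n\tau}\|G_t\|^2\le2b_n^2+\kappa\lambda_n\le\kappa e^{2\lambda_n}\le\kappa\Delta^{2/x_0}
$$
for every $n$. This proves (3.1), and the last claim follows from the Cauchy–Schwarz inequality. □

## Appendix 2: Construction of the examples

It suffices to treat $m=1$, since $f$ may depend on the first column of $X$ only. As in [4, 7], we prescribe the gradients first and interpolate them afterwards.

Let $\alpha_1=1,\alpha_2,\ldots,\alpha_d$ be distinct positive numbers, and define
$$
H_{ij}=\frac2{\alpha_i+\alpha_j}=\int_0^1s^{(\alpha_i-1)/2}s^{(\alpha_j-1)/2}\,ds .
$$
This Gram matrix is positive definite. Let $H=RR^T$ be its Cholesky factorization, with $R$ lower triangular, and set $w=R^{-1}\mathbf 1$. The identity in the next lemma is classical for Müntz systems [3].

**Lemma A.3.** *(i) We have $w_1=1$ and $\|w\|^2=\sum_j\alpha_j$.*

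*(ii) Let $B_n\succ0$, and let $A_n$ be positive diagonal matrices. If $A_n^{-1}B_nA_n^{-1}\to H$ and $[A_n]_{j+1,j+1}/[A_n]_{jj}\to0$ for all $j<d$, then $B_n^{-1/2}A_n\to R^{-1}$.*

**Proof.** (i) Since $H_{11}=1$, we have $w_1=1$. With $\Lambda=\operatorname{diag}(\alpha_j)$, we also have $\Lambda H+H\Lambda=2\,\mathbf 1\mathbf 1^T$. Multiplying by $H^{-1}$ and taking traces gives $\mathbf 1^TH^{-1}\mathbf 1=\operatorname{tr}\Lambda$.

(ii) The matrices $T_n=A_n^{-1}B_n^{1/2}$ have positive diagonal and are bounded, because $T_nT_n^T\to H$. For $i<j$, symmetry of $B_n^{1/2}$ gives
$$
[T_n]_{ij}=\frac{[A_n]_{jj}}{[A_n]_{ii}}\,[T_n]_{ji}\to0 .
$$
Every limit point of $T_n$ is therefore the Cholesky factor $R$. □

**Lemma A.4.** *Let $D$ come from a steady schedule with $\rho>1$, and suppose that $\alpha_j>1/\chi$ for all $j\ge2$. There exists an orthogonal matrix $Q$ such that $q=Qe_1$ and $z_*=Qw$ satisfy $\langle q,Dz_*\rangle<0$, and $z_*$ has no zero component.*

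**Proof.** Let $e$ and $e'$ be coordinate vectors with $De=ve$ and $De'=\rho ve'$. Take $q=(\sqrt\rho\,e+e')/\sqrt{1+\rho}$, and let $r$ be the component of $Dq$ orthogonal to $q$. Then
$$
\langle q,Dq\rangle=\frac{2\rho v}{1+\rho}\qquad\text{and}\qquad\|r\|=\frac{\rho-1}{2\sqrt\rho}\,\langle q,Dq\rangle .
$$
Choose $Q$ to map $e_1$ to $q$, and $w-e_1$ to a negative multiple of $r$. Lemma A.3(i) gives $\|w-e_1\|^2>(d-1)/\chi=4\rho/(\rho-1)^2$. Hence
$$
\langle q,Dz_*\rangle=\langle q,Dq\rangle-\|r\|\,\|w-e_1\|<0 .
$$
A small rotation of $Q$ preserves this inequality and makes all components of $z_*$ nonzero. □

We also need a version of Whitney's extension theorem that preserves a lower bound. It is known for finite sets [7]. We include a proof for arbitrary sets, using the conjugation argument of [17].

**Lemma A.5.** *Let $(x_i,g_i,f_i)_{i\in I}$ satisfy $\sup_i\|g_i\|<\infty$, $\inf_if_i>-\infty$ and, for some $K>0$ and all $i,j$,*
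$$
\|g_i-g_j\|\le K\|x_i-x_j\|,\qquad|f_i-f_j-\langle g_j,x_i-x_j\rangle|\le K\|x_i-x_j\|^2. \tag{A.9}
$$
*For every $\gamma>0$ there exists $\varphi:\mathbb R^d\to\mathbb R$ with Lipschitz continuous gradient such that $\varphi(x_i)=f_i$, $\nabla\varphi(x_i)=g_i$ and $\varphi\ge\inf_if_i-\gamma$.*

**Proof.** Choose $M\ge8K$ with $\sup_i\|g_i\|^2\le2M\gamma$. Set $h_i=f_i+\frac M2\|x_i\|^2$, $p_i=g_i+Mx_i$ and
$$
\phi_i(x)=h_i+\langle p_i,x-x_i\rangle+M\|x-x_i\|^2 .
$$
Completing the square shows that
$$
\phi_i(x)\ge\inf_jf_j-\gamma+\tfrac M2\|x\|^2. \tag{A.10}
$$
The convex conjugate of $\phi_i$ is $\phi_i^*(p)=\langle p,x_i\rangle-h_i+\|p-p_i\|^2/(4M)$. By (A.9),
$$
\phi_j^*(p_j)-\phi_i^*(p_j)\ge\Big(\frac M2-K-\frac{(M+K)^2}{4M}\Big)\|x_i-x_j\|^2\ge0 .
$$
Thus $\Psi=\sup_i\phi_i^*$ is proper, closed and strongly convex, with $\Psi(p_j)=\phi_j^*(p_j)$ and $x_j\in\partial\Psi(p_j)$. Its conjugate $\Psi^*$ has a Lipschitz continuous gradient, and satisfies $\Psi^*(x_j)=h_j$ and $\nabla\Psi^*(x_j)=p_j$. Conjugating (A.10) twice shows that $\Psi^*$ obeys the same lower bound as the $\phi_i$. We take $\varphi=\Psi^*-\frac M2\|\cdot\|^2$. □

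### Proof of Theorem 4.1

Since $\chi>1$, we may choose $1=\alpha_1>\alpha_2>\cdots>\alpha_d>1/\chi$. Take $Q$, $q$ and $z_*$ from Lemma A.4, and set
$$
\Gamma(s)=\operatorname{diag}\big(s^{(\alpha_j-1)/2}\big),\qquad g_t=Q\,\Gamma(t+1)\mathbf 1+\xi_t,\qquad\|\xi_t\|\le2^{-t-1}.
$$
Then $\|g_t\|\ge\frac12$, $g_t\to q$ and $\|g_{t+1}-g_t\|=\mathcal O(1/t)$. Let $\pi(t)$ be the index of the iterate read at iteration $t$. Define points $x_t$ by running Steps 2 and 3 of CADPREC from $x_0=X_0$ with $\widetilde G_t=g_{\pi(t)}$.

*The points can be made distinct.* For $i<j$, the difference $x_j-x_i$ is a real-analytic function of $(g_0,\ldots,g_{j-1})\in\mathbb R^{dj}$. It is not identically zero, because every $Z_t$ is a positive multiple of $\mathbf 1$ when all gradients equal $\mathbf 1$. Its zero set therefore has measure zero. If the $\xi_t$ are drawn independently and uniformly from their balls, all $x_t$ are almost surely distinct. We fix such a choice.

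*The directions converge.* Because the delays are bounded,
$$
\Gamma(t)^{-1}Q^T\widetilde G_t\to\mathbf 1 . \tag{A.11}
$$
Let $A_t=\sqrt t\,\Gamma(t)$ and $B_t=Q^T\Pi_tQ$. Then
$$
[A_t^{-1}B_tA_t^{-1}]_{ij}=t^{-(\alpha_i+\alpha_j)/2}\Big(\mathcal O(1)+\sum_{s=1}^t(1+o(1))\,s^{(\alpha_i+\alpha_j)/2-1}\Big)\to H_{ij}.
$$
The exponents $\alpha_j$ decrease, so Lemma A.3(ii) applies and
$$
\sqrt t\,Z_t=Q\,\big(B_t^{-1/2}A_t\big)\,\Gamma(t)^{-1}Q^T\widetilde G_t\to z_* . \tag{A.12}
$$

*The data can be interpolated.* Let $s_t=x_{t+1}-x_t$. Recall that $z_*$ has no zero component and that each $E_t$ has an entry equal to one. By (A.12), there is an index $t_1$ beyond which every component of $x_t$ is monotone and $\sqrt t\,\|s_t\|$ is bounded away from zero. As no $s_t$ vanishes, there exists $K_1$ such that $\|g_{t+1}-g_t\|\le K_1\|s_t\|$ for all $t$.

For $i<j$, let $\ell_{ij}=\sum_{i\le t<j}\|s_t\|$. If $i\ge t_1$, monotonicity gives $\ell_{ij}\le\sqrt d\,\|x_j-x_i\|$. For each of the finitely many $i<t_1$, the ratio $\ell_{ij}/\|x_j-x_i\|$ is finite for all $j$. It also stays bounded as $j\to\infty$, because $\ell_{t_1j}\to\infty$. Hence $\ell_{ij}\le K_2\|x_j-x_i\|$ for some $K_2$ and all $i<j$.

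Define $f_t=\sum_{j<t}\langle g_j,s_j\rangle$. For $i<j$ and $l\in\{i,j\}$,
$$
\|g_j-g_i\|\le K_1\ell_{ij},\qquad|f_j-f_i-\langle g_l,x_j-x_i\rangle|=\Big|\sum_{i\le t<j}\langle g_t-g_l,s_t\rangle\Big|\le K_1\ell_{ij}^2,
$$
so (A.9) holds. Moreover, (A.12) gives
$$
f_{(k+1)\tau}-f_{k\tau}=-\frac\eta{\sqrt{k\tau}}\big(\langle q,Dz_*\rangle+o(1)\big),
$$
and therefore
$$
\frac{f_t}{\sqrt t}\to-\frac{2\eta}\tau\langle q,Dz_*\rangle>0 .
$$
Lemma A.5 now provides $f$. By induction, CADPREC applied to $f$ generates the points $x_t$. □

### Proof of Corollary 4.2

(i) Let $r_t=\Gamma(t)^{-1}Q^TM_t-\mathbf 1$. Since $\Gamma(t)^{-1}\Gamma(t-1)\to I_d$, (A.11) gives
$$
\|r_t\|\le(\mu_{\max}+o(1))\|r_{t-1}\|+o(1).
$$
Thus $r_t\to0$, so $M_t$ also satisfies (A.11), and (A.12) follows for both variants. The rest of the proof is unchanged.

(ii) A processor that writes $n$ times per window has a preconditioner whose normalized limit is $(n/\tau)H$. Along its iterations, $\sqrt t\,Z_t\to\sqrt{\tau/n}\,z_*$. The proof therefore applies with $D$ replaced by $\sqrt\tau\,D^{1/2}$, whose imbalance is $\sqrt\rho>\rho_d$. □

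### Proof of Theorem 4.3

We construct a continuous trajectory that first descends while building an ill-conditioned preconditioner. It then ascends while the small eigenvalues catch up.

Choose $1=\alpha_1<\alpha_2<\cdots<\alpha_d=1/\chi'$ with $\alpha_2>1/\chi$, and take $Q$, $q$ and $z_*$ from Lemma A.4. For $\vartheta\in(0,\frac12]$, a large $S$ and $0<s\le S$, let
$$
\Gamma(s)=\operatorname{diag}\big(\vartheta^{j-1}(s/S)^{(\alpha_j-1)/2}\big),\qquad A(s)=\sqrt s\,\Gamma(s),\qquad g(s)=Q\,\Gamma(s)\mathbf 1 .
$$
Note that $1\le\|g(s)\|^2\le2$ and $\|g(s)-q\|\le2\vartheta$. On $[s_1,S]$, where $s_1=\varsigma/2$, define
$$
\Pi(s)=\varsigma I_d+\int_{s_1}^sgg^T,\qquad z=\Pi^{-1/2}g,\qquad y(s)=-\frac\eta\tau\int_{s_1}^sDz,\qquad F(s)=\int_{s_1}^s\langle g,y'\rangle .
$$
We have $\int_0^sgg^T=QAHAQ^T$ and $\int_0^{s_1}gg^T\preceq\varsigma I_d$. Hence $B=Q^T\Pi Q$ satisfies
$$
AHA\preceq B\preceq AHA+\varsigma I_d,\qquad\text{and so}\qquad\|z(s)\|\le\|w\|/\sqrt s . \tag{A.13}
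$$

*The trajectory ascends after a time $s_0$.* The ratio of each diagonal entry of $A(s)$ to the preceding one is at most $\vartheta$. The square of the smallest entry is at least $\varsigma/\vartheta$ as soon as
$$
s\ge s_0:=\big(\varsigma\vartheta^{1-2d}\big)^{\chi'}S^{1-\chi'}, \tag{A.14}
$$
and then $\|A^{-1}BA^{-1}-H\|_2\le\vartheta$ by (A.13). Lemma A.3(ii), applied along arbitrary sequences, shows that $\sqrt s\,z(s)\to z_*$ as $\vartheta\to0$, uniformly in $S$ and in $s\in[s_1,S]$ with $s\ge s_0$.

We may thus fix $\vartheta<1/(3\|w\|)$, independently of $S$, such that $\langle g,Dz\rangle<0$ for these $s$. We take $S$ so large that $s_1<s_0\le S/2$. Then $F$ increases on $[s_0,S]$, and (A.13) gives
$$
\min_{[s_1,S]}F\ge-\kappa_1\sqrt{s_0},\qquad\kappa_1=2\sqrt2\,\eta\rho v\|w\|/\tau . \tag{A.15}
$$

*The trajectory does not cross itself.* Write
$$
B^{1/2}=\begin{pmatrix}\sigma&r^T\\ r&N\end{pmatrix},\qquad Q^Tz=\begin{pmatrix}\langle q,z\rangle\\ z_\perp\end{pmatrix}.
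$$
Since $B_{11}\ge s$ and $\|B\|_2\le2s$, the inequality $B^{1/2}\succeq B/\|B\|_2^{1/2}$ gives $\sigma\ge\sqrt{s/2}$. The lower part of the first column of $B$ is $(\sigma I+N)r$, and it has norm at most $2\vartheta s$. As $N\succ0$, we obtain $\|r\|\le2\vartheta\sqrt{2s}$. The first row of $B^{1/2}Q^Tz=\Gamma\mathbf 1$ now gives
$$
\sigma\langle q,z\rangle=1-\langle r,z_\perp\rangle\ge1-2\sqrt2\,\vartheta\|w\|>0 .
$$
Thus $\langle D^{-1}q,y(s)\rangle$ has a continuous negative derivative on $[s_1,S]$. Consequently $|s-s'|\le K_3\|y(s)-y(s')\|$ for some $K_3$.

The maps $g$ and $y$ are Lipschitz continuous on this interval, and
$$
F(s)-F(s')-\langle g(s'),y(s)-y(s')\rangle=\int_{s'}^s\langle g-g(s'),y'\rangle=\mathcal O(|s-s'|^2).
$$
The triples $(y(s),g(s),F(s))$ therefore satisfy (A.9).

*Proof of (i).* Let $\varphi$ be given by Lemma A.5 with $\gamma=1$. By (A.15), $\varphi(0)-\inf\varphi\le\kappa_1\sqrt{s_0}+1$. In view of (A.14), this is at most $\Delta$ if $S=c_1\Delta^{2/(1-\chi')}$, for a small enough constant $c_1$ and all large $\Delta$.

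Set $f(X)=\varphi(2\epsilon(X-X_0))$ and $h=4\epsilon^2$. This function satisfies Assumption 1. The Lipschitz constant of its gradient is $h$ times that of $\nabla\varphi$, so Assumption 2 holds for small $\epsilon$. In the variables $Y=2\epsilon(X-X_0)$, CADPREC reads
$$
\Pi_t=\Pi_{t-1}+h\,\nabla\varphi(\widehat Y_t)\nabla\varphi(\widehat Y_t)^T,\qquad Y_{t+1}=Y_t-h\eta E_t\Pi_t^{-1/2}\nabla\varphi(\widehat Y_t).
$$
By construction, $(y(s),\Pi(s))$ solves
$$
\Pi'=\nabla\varphi(y)\nabla\varphi(y)^T,\qquad y'=-\frac\eta\tau D\,\Pi^{-1/2}\nabla\varphi(y). \tag{A.16}
$$

Consider the set of pairs with $\Pi\succeq\varsigma I_d$ that lie within distance one of this solution. On this set, $\nabla\varphi$ and $\Pi^{-1/2}$ are bounded and Lipschitz continuous. While the iterates remain in it, each iteration moves them by $\mathcal O(h)$, and $\widehat Y_t-Y_t=\mathcal O(h)$. The constants here depend on $\varphi$ but not on $\epsilon$.

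A window is therefore an Euler step of length $\tau h$ for (A.16), up to $\mathcal O(h^2)$. The distance $\mathcal E_k$ from the solution after $k$ windows obeys
$$
\mathcal E_{k+1}\le(1+\mathcal O(h))\,\mathcal E_k+\mathcal O(h^2). \tag{A.17}
$$
Since $\mathcal E_0=0$, induction shows that, for small $\epsilon$, the set is never left and $Y_t=y(s_1+th)+\mathcal O(h)$ for $th\le S/2$. As $\|g\|\ge1$, we conclude that
$$
\|G_t\|=2\epsilon\|\nabla\varphi(Y_t)\|\ge\epsilon\qquad\text{for all }t\le S/(8\epsilon^2).
$$

*Proof of (ii).* We interpolate only the arc $s\in[s_0,S]$, translated so that $y(s_0)=0$, and take $\gamma=\Delta$. Since $F$ increases on this arc, $\varphi(0)-\inf\varphi\le\Delta$. Define $f$ as before.

Write $\Pi(s_0)-\varsigma I_d=\sum_{t=0}^{d-1}r_tr_t^T$, and add $\pm r_t$ to $\widetilde G_t$ for $t<d$, with independent fair signs. The total variance is $\operatorname{tr}(\Pi(s_0)-\varsigma I_d)\le2s_0$. By (A.14), it is at most $\nu^2$ if $S=c_2\nu^{2/(1-\chi')}$ for a small enough constant $c_2$.

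Recall that $\|Z_t\|\le1$ when $m=1$. At the start of the first window after iteration $d+\tau$, we therefore have $Y=\mathcal O(\epsilon)$ and $\Pi=\Pi(s_0)+\mathcal O(\epsilon)$, whatever the signs. From then on (A.17) applies, and gives $Y_t=y(s_0+th)+\mathcal O(\epsilon)$ for $th\le S/2$. The conclusion follows as in (i). □
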